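# Controlled Interacting Branching Diffusions: A Short Proof of the Viscosity Characterization for Regular Branching Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ocello (2026) characterizes the value function of a control problem for interacting branching diffusions as the unique viscosity solution of an infinite Hamilton–Jacobi–Bellman (HJB) system. We give a short proof of this characterization, including the growth bounds, continuity and the comparison principle. We keep the original assumptions: Lipschitz motion, bounded volatility and branching rate, bounded second moments of the offspring law, possibly unbounded actions, and continuous coercive costs of quadratic growth. We add one local assumption: the branching rates are continuous in the positions, locally uniformly in the action, and their second-moment series converges locally uniformly. Examples show that the original statement is false if either half of this assumption is omitted.

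Comparison follows from two facts. If $u$ is a subsolution and $w$ a supersolution, then $w+\kappa(w-u)$ is a supersolution for a fixed $\kappa>0$. Moreover, all supersolutions of quadratic growth share one lower bound. The stochastic Perron method then identifies the value function, without dynamic programming or measurable selection.

**MSC Classification:** 93E20, 49L25, 60J60, 60J80.

**Keywords:** Stochastic control, branching diffusions, viscosity solutions, comparison principle, stochastic Perron method.

## 1 Introduction

A branching diffusion models a population whose members move, die and reproduce at random. When the members interact, the population cannot be optimized one individual at a time. The state is then the whole labelled configuration, and the Bellman equation becomes a countable system of degenerate parabolic equations in different dimensions, coupled by the branching events.

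The control of these processes goes back to Ustunel (1981) and Nisio (1985). Claisse (2018) obtained a viscosity characterization for costs of product form, and Kharroubi and Ocello (2024a,b) treated target and stopping problems. McKean–Vlasov versions, which lead to a different equation on a space of measures, are studied by Claisse et al. (2025) and Ekren et al. (2026). The closest work is Ocello (2026), which allows general interactions and unbounded actions. Its main result (Propositions 3.5, 3.7 and 3.8 there) states that the value function is continuous, inherits the growth of the costs, and is a viscosity solution of the HJB system, and that this system satisfies a comparison principle.

That proof first derives the dynamic programming principle from a pseudo-Markov property, a stability estimate and measurable selection. It obtains continuity by a compactness argument. For comparison, it doubles the variables over all configurations at once, with a cubic penalty whose increments are then estimated at every branching event.

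In this paper we prove the result without these steps. Let $u$ be a subsolution and $w$ a supersolution. A local argument in a single Euclidean space shows that $w+\kappa(w-u)$ is again a supersolution, where $\kappa>0$ depends only on the bounds on the running cost. By iteration, so is

$$u+(1+\kappa)^n(w-u),\qquad n\ge 0 .$$

A maximum principle, with no doubling, shows that every supersolution of quadratic growth lies above one explicit function. Letting $n\to\infty$ gives $w\ge u$. We then place the value function above a supersolution and below a subsolution, and comparison forces the three to coincide.

The statement needs one correction. Ocello (2026) assumes no regularity of the branching rate or of the offspring law, although some is used there to show that the term $\Delta^2_n$ in the comparison proof vanishes. Without regularity, continuity and comparison are both false. We therefore add the local Assumption HC below, and show that neither of its two parts can be dropped. It holds, for example, when the branching rate, the offspring probabilities and their second moment are continuous. No other hypothesis is strengthened.

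Several ingredients are borrowed. The decomposition of the state space and the idea of penalizing labels are taken from Ocello (2026). The identification of the value function is the stochastic Perron method of Bayraktar and Sîrbu (2013); see Bayraktar and Li (2016) for a version with jumps. Using convexity to compare weighted differences of solutions is classical (see Armstrong and Tran, 2015, Section 2). Our use of it is closest to Ishii (1997) and Da Lio and Ley (2006), and from the latter we take the idea of a vanishing quadratic barrier on short time intervals.

What appears to be new is to take a *small* extrapolation step and iterate it. A small step keeps the relevant actions bounded. We can thus do without the modulus of continuity on the running cost required by Da Lio and Ley (2006, Assumption (A1)(iii)), which the present hypotheses do not provide. Apart from standard stochastic calculus, the only result we quote is the Crandall–Ishii lemma.

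Section 2 describes the model. Section 3 states and proves the characterization, and Section 4 gives the counterexamples. The appendix constructs the process and bounds its moments.

## 2 Setting

### 2.1 Notation

**Label set.** Let $\mathcal I=\{\varnothing\}\cup\bigcup_{n\ge1}\mathbb N^n$. The children of $i$ are $i0,i1,\dots$. The size of $i=i_1\cdots i_n$ is $|i|=\sum_l(i_l+1)$, so there are finitely many labels of each size. A finite set $V\subset\mathcal I$ is *admissible* if none of its elements is a strict ancestor of another.

**State space.** Let $E$ be the set of measures $\lambda=\sum_{i\in V}\delta_{(i,x_i)}$, with $V$ admissible and $x_i\in\mathbb R^d$. We write $\lambda=(V,x)$ and $N=|V|$. With the weak topology, $E$ is the disjoint union of one copy of $\mathbb R^{dN}$ for each $V$.

Fix $T>0$. Points of $E_T=[0,T]\times E$ are written $z=(t,\lambda)$, and the components $[0,T]\times\mathbb R^{dN}$ of $E_T$ are called *sheets*. Neighbourhoods and boundaries are relative to $E_T$.

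For $i\in V$ and $k\ge0$, let $\lambda^{ik}$ be obtained by replacing particle $i$ with $k$ children $i0,\dots,i(k-1)$ located at $x_i$. Put $z^{ik}=(t,\lambda^{ik})$. The maps $z\mapsto z^{ik}$ are continuous. The point $z$ and the points $z^{ik}$ all lie on different sheets.

**Weights.** Define

$$\ell=1+\sum_{i\in V}\sqrt{1+|x_i|^2},\qquad \rho=1+N^2+|x|^2,\qquad \Gamma=\rho+\sum_{i\in V}|i| .$$

Then $N\le\ell\le\rho\le\Gamma$, and $\Gamma$ has compact sublevel sets. With $m_i=2N+|x_i|^2+|i|$, we have

$$\Gamma(\lambda^{ik})\le\Gamma(\lambda)+km_i+2k^2,\qquad \sum_{i\in V}m_i\le2\Gamma(\lambda). \tag{1}$$

In particular, $\Gamma(\lambda^{ik})\le(1+4k^2)\Gamma(\lambda)$. Let $\mathcal Q$ be the vector space of Borel functions $u$ on $E_T$ such that $|u|\le C\Gamma$ for some $C$. The constant $C$ may change from line to line.

### 2.2 Branching diffusion processes

Let $A$ be a nonempty closed subset of a Euclidean space. The drift $b$, volatility $\sigma$, branching rate $\gamma\ge0$ and offspring law $(p_k)_{k\ge0}$ are Borel functions on $\mathcal I\times\mathbb R^d\times E\times A$.

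For $\lambda=(V,x)$ and $a\in A^V$, let $\boldsymbol b(\lambda,a)$ be the vector with blocks $b(i,x_i,\lambda,a_i)$, and $\boldsymbol\sigma(\lambda,a)$ the block-diagonal matrix with blocks $\sigma(i,x_i,\lambda,a_i)$. Set

$$q_{ik}(\lambda,a)=(\gamma p_k)(i,x_i,\lambda,a_i).$$

**H1** For each $V$, the maps $\boldsymbol b$ and $\boldsymbol\sigma$ are Lipschitz in $x$, uniformly in $a$. Moreover,

$$|b(i,x_i,\lambda,a_i)|\le C_b(1+|x_i|+|a_i|),\qquad|\sigma|\le C_\sigma,\qquad\gamma\le C_\gamma,\qquad\sum_kk^2p_k\le C_p .$$

This is implied by Assumption H1 of Ocello (2026), because the distance used there between $(V,x)$ and $(V,x')$ is at most $\sum_i|x_i-x_i'|$. The added assumption is the following.

**HC** For every admissible $V$, every $i\in V$ and every $r>0$:

- (i) for each $k$, the functions $x\mapsto q_{ik}((V,x),a)$, $|a|\le r$, are equicontinuous;
- (ii) the series $\sum_kk^2q_{ik}((V,x),a)$ converges uniformly on $\{|x|\le r,\ |a|\le r\}$.

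No uniformity in $V$ or $r$ is required. By Dini's theorem, HC holds whenever $\gamma$, each $p_k$ and $\sum_kk^2p_k$ are continuous. A global form of (i) appears in Claisse (2018, Assumption 2.2).

Let $(W^i,Q^i)_{i\in\mathcal I}$ be independent Brownian motions and Poisson random measures, the latter on $[0,T]\times\mathbb R_+$ with Lebesgue intensity. Let $(\mathcal F_s)$ be the usual augmentation of their filtration.

**Definition 2.1 (Admissible control).** The set $\mathcal S$ consists of the predictable $A^{\mathcal I}$-valued processes $\beta$ with $\mathbb E\int_0^T\sup_i|\beta^i_s|^2ds<\infty$.

Using the raw filtration instead gives the same controls on $(0,T]$, up to indistinguishability. Inside a coefficient or a norm, $\beta_s$ stands for the vector of actions of the living particles.

Given $(t,\lambda)$ and $\beta\in\mathcal S$, the population $\xi_s=(V_s,X_s)$ starts from $\lambda$ at time $t$. Between jumps it solves

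$$dX_s=\boldsymbol b(\xi_s,\beta_s)\,ds+\boldsymbol\sigma(\xi_s,\beta_s)\,d(W^i_s)_{i\in V_s}.$$

It jumps to $\xi_{s-}^{ik}$ when $i\in V_{s-}$ and $Q^i$ has an atom $(s,\zeta)$ with $\sum_{l<k}q_{il}\le\zeta<\sum_{l\le k}q_{il}$, the rates being evaluated at $(\xi_{s-},\beta_s)$. We write $Z_s=(s,\xi_s)$. The stopping times $\tau,\theta$ below take values in $[t,T]$.

**Generator.** The motion and branching parts of the generator of $Z$ are

$$\mathcal L^a\varphi=\partial_t\varphi+\boldsymbol b\cdot D\varphi+\tfrac12\operatorname{Tr}(\boldsymbol\sigma\boldsymbol\sigma^\top D^2\varphi),\qquad \mathcal B^a\varphi(z)=\sum_{i\in V,\,k\ge0}q_{ik}(\lambda,a)\big(\varphi(z^{ik})-\varphi(z)\big).$$

Write $|a|_1=\sum_i|a_i|$. By differentiation, H1 gives

$$\mathcal L^a\ell\le C(\ell+|a|_1),\qquad\mathcal L^a\rho=\mathcal L^a\Gamma\le C(\rho+|a|\sqrt\rho). \tag{2}$$

A jump to $\lambda^{ik}$ increases $N$ by at most $k$, $\ell$ by at most $k\sqrt{1+|x_i|^2}$, $N^2$ by at most $2Nk+k^2$, and $|x|^2$ by at most $k|x_i|^2$. Together with (1) and H1, this shows that every $h\in\{N,N^2,\ell,\rho,\Gamma\}$ satisfies

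$$|\boldsymbol\sigma^\top Dh|^2+\sum_{i,k}q_{ik}\big(h(\lambda^{ik})-h(\lambda)\big)^+\le Ch . \tag{3}$$

The constants in (2) and (3) do not depend on $V$.

**Existence and moment estimates.** The following standard facts are proved in Appendix A.

**Proposition 2.2.** *Suppose H1 holds, and fix $(t,\lambda)\in E_T$ and $\beta\in\mathcal S$.*

*(i) The process $\xi$ exists, is pathwise unique and has finitely many jumps. Moreover, $\mathbb E\sup_s\ell(\xi_s)<\infty$. If $\mathbb E\int_t^T|\beta_s|^2ds<\infty$, then $\mathbb E\sup_s\rho(\xi_s)<\infty$.*

*(ii) Let $B\subset E_T$ be open and relatively compact, and let $\varphi\in\mathcal Q$ agree on $\bar B$ with a $C^{1,2}$ function. For a stopping time $\tau$, put $\theta=T\wedge\inf\{s\ge\tau:Z_s\notin B\}$. Then*

$$\mathbb E\big[\varphi(Z_\theta)-\varphi(Z_\tau)\,\big|\,\mathcal F_\tau\big]=\mathbb E\Big[\int_\tau^\theta(\mathcal L^{\beta_s}+\mathcal B^{\beta_s})\varphi(Z_s)\,ds\,\Big|\,\mathcal F_\tau\Big]. \tag{4}$$

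### 2.3 Control problem

Let $\psi:\mathcal I\times\mathbb R^d\times E\times A\to\mathbb R$ be the running cost of one particle, and $\Psi:E\to\mathbb R$ the terminal cost.

**H2** The functions $\psi$ and $\Psi$ are continuous, and there are $c,C_\Psi>0$ such that

$$-C_\Psi\Big(1+N+\sum_i|x_i|\Big)\le\Psi\le C_\Psi\rho,$$

$$c|a_i|^2-C_\Psi(1+|x_i|)\le\psi(i,x_i,\lambda,a_i)\le C_\Psi(1+|x_i|^2+|a_i|^2).$$

This is Assumption H2 of Ocello (2026). Put $f^a(\lambda)=\sum_{i\in V}\psi(i,x_i,\lambda,a_i)$ and $C_0=2C_\Psi$. Then

$$-C_0\ell\le\Psi\le C_0\rho,\qquad c|a|^2-C_0\ell\le f^a\le C_0(\rho+|a|^2). \tag{5}$$

For the process started at $(t,\lambda)$, define the remaining cost and the value function by

$$J_\tau(\beta)=\mathbb E\Big[\int_\tau^Tf^{\beta_s}(\xi_s)\,ds+\Psi(\xi_T)\,\Big|\,\mathcal F_\tau\Big],\qquad v(t,\lambda)=\inf_{\beta\in\mathcal S}\mathbb E\,J_t(\beta).$$

By (5) and Proposition 2.2(i), the negative parts of the costs are integrable. Hence $J_\tau(\beta)$ is well defined in $(-\infty,+\infty]$, and the tower property applies.

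## 3 Differential characterization of the control problem

### 3.1 Viscosity solutions

For $u\in\mathcal Q$ and $\varphi$ of class $C^{1,2}$ near $z$, set

$$H^a[\varphi,u](z)=\mathcal L^a\varphi(z)+\sum_{i,k}q_{ik}(\lambda,a)\big(u(z^{ik})-\varphi(z)\big)+f^a(\lambda),$$

and abbreviate $H^a[\varphi]=H^a[\varphi,\varphi]$. The HJB system is

$$-\inf_{a\in A^V}H^a[v]=0\quad\text{on }[0,T)\times E,\qquad v(T,\cdot)=\Psi. \tag{6}$$

The expression $H^a[\varphi,u]$ is nondecreasing in $u$. It is also coercive: on a compact set,

$$H^a[\varphi,u]\ge c|a|^2-C(1+|a|), \tag{7}$$

where $C$ depends on $u$ only through a bound on $|u|/\Gamma$.

We say that $\varphi$ *touches $u$ from above* at $z$ if $\varphi$ is $C^{1,2}$ near $z$, $\varphi\ge u$ near $z$, and $\varphi(z)=u(z)$. Touching from below is defined symmetrically.

**Definition 3.1 (Viscosity solution).** A *subsolution* of (6) is an upper semicontinuous $u\in\mathcal Q$ such that $u(T,\cdot)\le\Psi$ and $\inf_aH^a[\varphi,u](z)\ge0$ whenever $\varphi$ touches $u$ from above at a point $z$ with $t<T$.

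A *supersolution* is a lower semicontinuous $w\in\mathcal Q$ such that $w(T,\cdot)\ge\Psi$ and $\inf_aH^a[\varphi,w](z)\le0$ whenever $\varphi$ touches $w$ from below at such a point. A *solution* is both.

**Remark 3.2.** This is the form used in the comparison proof of Ocello (2026). Definition 3.6 there evaluates the branching term on a test function defined on all sheets. That test function must be understood to lie above $u$ on the other sheets too, since otherwise its values at the points $z^{ik}$ are unconstrained. The two forms are then equivalent. One direction is monotonicity. For the other, choose on the sheet of each $z^{ik}$ a smooth majorant of $u$ that is within $\varepsilon$ of $u$ at $z^{ik}$, and let $\varepsilon\to0$. The same applies to supersolutions.

**Theorem 3.3.** *Suppose H1, H2 and HC hold.*

*(i) If $u\in\mathcal Q$ is a subsolution and $w\in\mathcal Q$ a supersolution of (6), then $u\le w$ on $E_T$.*

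*(ii) The value function is continuous and is the unique solution of (6) in $\mathcal Q$. For a constant $C$ depending only on $T$ and the data,*

$$-C\Big(1+N+\sum_i|x_i|\Big)\le v\le C\Big(1+N^2+\sum_i|x_i|^2\Big). \tag{8}$$

The bounds (8) define the growth class of Ocello (2026), which is contained in $\mathcal Q$. We assume H1, H2 and HC for the rest of this section. The next lemma is used to pass to the limit in $H^a$.

**Lemma 3.4.** *Let $z_n\to z$ in a sheet, let $(a_n)$ be bounded, and let $\varphi$ be $C^{1,2}$ near $z$. Then*

$$\mathcal L^{a_n}\varphi(z_n)-\mathcal L^{a_n}\varphi(z)\to0,\qquad f^{a_n}(\lambda_n)-f^{a_n}(\lambda)\to0.$$

*If $|r^n_{ik}|,|r_{ik}|\le C(1+k^2)$ and $\liminf_nr^n_{ik}\ge r_{ik}$ for all $i,k$, then*

$$\liminf_n\sum_{i,k}\big(q_{ik}(\lambda_n,a_n)r^n_{ik}-q_{ik}(\lambda,a_n)r_{ik}\big)\ge0 .$$

*Proof.* The first two limits follow from H1 and the uniform continuity of $f$ on compact sets. In the sum, the tail in $k$ is small uniformly in $n$ by HC(ii). Each of the finitely many remaining terms has nonnegative lower limit by HC(i). ∎

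### 3.2 Growth conditions and verification

**Lemma 3.5.** *Fix $a_0\in A$ and write $a^0=(a_0,\dots,a_0)$. There are $K,K',M>0$ such that*

$$\underline v=-e^{K(T-t)}(C_0\ell+MN),\qquad\overline v=C_0e^{K'(T-t)}\rho$$

*satisfy $\underline v(T,\cdot)\le\Psi\le\overline v(T,\cdot)$ and*

$$H^a[\underline v]\ge\tfrac c2|a|^2\quad\text{for all }a,\qquad H^{a^0}[\overline v]\le0 .$$

*Proof.* The terminal inequalities follow from (5). By (2) and (3), there is $C_1$ with $(\mathcal L^a+\mathcal B^a)\ell\le C_1(\ell+|a|_1)$ and $\mathcal B^aN\le C_1N$. For $K=C_1+1$, (5) gives

$$H^a[\underline v]\ge\sum_{i\in V}\big(M-e^{KT}C_0C_1|a_i|+c|a_i|^2\big),$$

which is at least $\frac c2|a|^2$ for large $M$. Since $|a^0|^2\le|a_0|^2\rho$, both $(\mathcal L^{a^0}+\mathcal B^{a^0})\rho$ and $f^{a^0}$ are at most $C\rho$. Any large $K'$ therefore works. ∎

The following is a variant of the definition of Bayraktar and Sîrbu (2013).

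**Definition 3.6.** Let $\mathcal U^-$ be the set of continuous $u\in\mathcal Q$ such that $u(Z_\tau)\le J_\tau(\beta)$ a.s., for every initial condition, control $\beta$ and stopping time $\tau$.

Let $\mathcal U^+$ be the set of continuous $w\in\mathcal Q$ such that, for every initial condition, $\beta$ and $\tau$, some $\beta'\in\mathcal S$ equal to $\beta$ up to time $\tau$ satisfies $J_\tau(\beta')\le w(Z_\tau)$ a.s.

Taking $\tau=t$ shows that $u\le v\le w$ for all $u\in\mathcal U^-$ and $w\in\mathcal U^+$. Clearly $\mathcal U^-$ is stable under finite maxima. The set $\mathcal U^+$ is stable under finite minima: after $\tau$, use the control provided by $w_1$ on the $\mathcal F_\tau$-event $\{w_1(Z_\tau)\le w_2(Z_\tau)\}$, and the one provided by $w_2$ otherwise.

**Proposition 3.7.** *We have $\underline v\in\mathcal U^-$ and $\overline v\in\mathcal U^+$. In particular, (8) holds.*

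*Proof.* Apply (4) with $B=\{\Gamma<n\}$. The corresponding times $\theta_n$ increase, and almost surely equal $T$ for large $n$. For any control,

$$\underline v(Z_\tau)\le\mathbb E\Big[\int_\tau^{\theta_n}f^{\beta_s}(\xi_s)\,ds+\underline v(Z_{\theta_n})\,\Big|\,\mathcal F_\tau\Big].$$

Let $n\to\infty$, using monotone convergence for the positive part of $f$ and domination by $C\sup_s\ell(\xi_s)$ for the rest. This gives $\underline v(Z_\tau)\le J_\tau(\beta)$. For $\overline v$ and the control equal to $a_0$ after $\tau$, the displayed inequality is reversed, and Fatou's lemma concludes. ∎

**Remark 3.8 (Verification).** The same argument gives the verification theorem of Ocello (2026, Theorem 3.4), without HC. Let $\varphi$ be $C^{1,2}$ and satisfy the bounds (8), with $\varphi(T,\cdot)\le\Psi$ and $H^a[\varphi]\ge0$ for all $a$. By (5), a control of finite cost has $\mathbb E\int_t^T|\beta_s|^2ds<\infty$. We may then dominate by $C\sup_s\rho(\xi_s)$, which gives $\varphi\le v$. If moreover $\varphi(T,\cdot)=\Psi$ and $H^{\beta_s}[\varphi](Z_s)=0$ along some admissible control, Fatou's lemma shows that this control is optimal, with cost $\varphi(t,\lambda)$.

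### 3.3 Viscosity property of the envelopes

Put $v^-=\sup\mathcal U^-$ and $v^+=\inf\mathcal U^+$. These functions are lower and upper semicontinuous respectively, and

$$\underline v\le v^-\le v\le v^+\le\overline v. \tag{9}$$

By Lindelöf's theorem, each envelope is also the envelope of a countable subfamily. Hence there are $u_n\in\mathcal U^-$ and $w_n\in\mathcal U^+$, all between $\underline v$ and $\overline v$, with $u_n\uparrow v^-$ and $w_n\downarrow v^+$.

**Lemma 3.9 (Pasting).** *Let $B$ be a bounded open subset of a sheet, and let $\varphi$ be $C^{1,2}$ near $\bar B$.*

*(i) Let $u\in\mathcal U^-$. Suppose that $\varphi\le u$ on $\partial B$, that $\varphi\le\Psi$ on $B\cap\{t=T\}$, and that $H^a[\varphi,u]\ge0$ on $B$ for all $a$. Then $\varphi\le v^-$ on $B$.*

*(ii) Let $w\in\mathcal U^+$. Suppose that $\varphi\ge w$ on $\partial B$, that $\varphi\ge\Psi$ on $B\cap\{t=T\}$, and that $H^a[\varphi,w]\le0$ on $B$ for one fixed $a$. Then $\varphi\ge v^+$ on $B$.*

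*Proof.* (i) The function equal to $u\vee\varphi$ on $B$ and to $u$ elsewhere is continuous. We show that it belongs to $\mathcal U^-$.

Let $\tilde\varphi$ equal $\varphi$ on $\bar B$ and $u$ elsewhere. Since every jump leaves the sheet, $H^a[\tilde\varphi]=H^a[\varphi,u]$ on $B$. Let $\theta$ be as in (4). Either $Z_\theta\notin B$, and then $\tilde\varphi(Z_\theta)\le u(Z_\theta)$, or $\theta=T$ and $\tilde\varphi(Z_\theta)\le\Psi(\xi_T)$. In both cases $\tilde\varphi(Z_\theta)\le J_\theta(\beta)$. On $\{Z_\tau\in B\}$, (4) therefore gives

$$\varphi(Z_\tau)\le\mathbb E\Big[\int_\tau^\theta f^{\beta_s}(\xi_s)\,ds+J_\theta(\beta)\,\Big|\,\mathcal F_\tau\Big]=J_\tau(\beta),$$

as required.

(ii) Given $\beta$ and $\tau$, use the action $a$ (and $a_0$ for all other labels) from $\tau$ until the exit time $\theta$. Then use the control provided by $w$ at $\theta$. For the resulting $\beta'\in\mathcal S$, the inequalities in (i) are reversed, so $J_\tau(\beta')\le\varphi(Z_\tau)$ on $\{Z_\tau\in B\}$.

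Use $\beta'$ on $\{Z_\tau\in B,\ \varphi(Z_\tau)<w(Z_\tau)\}$, and the control provided by $w$ at $\tau$ otherwise. This shows that the continuous function equal to $w\wedge\varphi$ on $B$ and to $w$ elsewhere belongs to $\mathcal U^+$. ∎

**Proposition 3.10.** *The function $v^-$ is a supersolution of (6), and $v^+$ is a subsolution.*

*Proof. Step 1: Terminal conditions.* Fix $\lambda_0=(V,x^0)$ and $\varepsilon>0$. Choose $r\in(0,T)$ such that $|\Psi(V,x)-\Psi(\lambda_0)|\le\varepsilon$ for $|x-x^0|\le r$. On $B=(T-r,T]\times\{|x-x^0|<r\}$, consider

$$\varphi^\pm=\Psi(\lambda_0)\pm\big(\varepsilon+L|x-x^0|^2+L'(T-t)\big).$$

For large $L$ and any $L'\ge0$, we have $\varphi^-\le\underline v$ and $\varphi^+\ge\overline v$ where $|x-x^0|=r$. For large $L'$, these inequalities hold on all of $\partial B$.

The term $L'(T-t)$ contributes at least $L'$ to $H^a[\varphi^-,\underline v]$, and at most $-L'$ to $H^{a^0}[\varphi^+,\overline v]$. By (7), both parts of Lemma 3.9 thus apply for large $L'$. They give $v^-(T,\lambda_0)\ge\Psi(\lambda_0)-\varepsilon$ and $v^+(T,\lambda_0)\le\Psi(\lambda_0)+\varepsilon$. Let $\varepsilon\to0$.

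*Step 2: Supersolution property.* Let $\varphi$ touch $v^-$ from below at $z$, with $t<T$, and suppose that $\inf_aH^a[\varphi,v^-](z)>\delta>0$. After subtracting $|\cdot-z|^4$, we may assume that $\varphi<v^-$ on a punctured neighbourhood of $z$.

We claim that, for large $n$, $H^a[\varphi,u_n]\ge\delta$ for all $a$ on the ball of radius $1/n$ about $z$. Otherwise, along a subsequence, $H^{a_n}[\varphi,u_n](z_n)<\delta$ with $z_n\to z$, and $(a_n)$ is bounded by (7). Since the $u_n$ are continuous and increase to $v^-$, we have $\liminf_nu_n(z_n^{ik})\ge v^-(z^{ik})$. Lemma 3.4 then gives $\limsup_nH^{a_n}[\varphi,v^-](z)\le\delta$, a contradiction.

Fix such a ball $B$, small enough that $\bar B\subset\{t<T\}$ and $\varphi<v^-$ on $\partial B$. By monotonicity, $H^a[\varphi,u_n]\ge\delta$ on this ball for all larger $n$ as well. As $\partial B$ is compact, we can choose such an $n$ and $\eta>0$ with $\varphi+\eta\le u_n$ on $\partial B$ and $\eta C_\gamma N\le\delta$. Then $H^a[\varphi+\eta,u_n]\ge0$ on $B$. Lemma 3.9(i) gives $v^-(z)\ge\varphi(z)+\eta$, which is impossible.

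*Step 3: Subsolution property.* Let $\varphi$ touch $v^+$ strictly from above at $z$, with $t<T$, and suppose that $H^a[\varphi,v^+](z)<-\delta<0$ for some $a$. Repeat Step 2 with this fixed $a$, the sequence $w_n\downarrow v^+$, and reversed signs. We obtain $B$, $n$ and $\eta>0$ such that $\varphi-\eta\ge w_n$ on $\partial B$ and $H^a[\varphi-\eta,w_n]\le0$ on $B$. Lemma 3.9(ii) gives the contradiction $v^+(z)\le\varphi(z)-\eta$. ∎

### 3.4 Comparison principle

**Extrapolation.** We use the Crandall–Ishii lemma in the following form (Crandall et al., 1992, Theorem 3.2).

> Let $O\subset\mathbb R^m$ be locally compact, and let $U$ and $-W$ be upper semicontinuous on $O$. Suppose that $U(y)-W(y')-\frac n2|y-y'|^2$ has a local maximum at $(y,y')$ relative to $O\times O$, and put $p=n(y-y')$. Then there are symmetric matrices $X,Y$ with $(p,X)\in\bar J^{2,+}_OU(y)$, $(p,Y)\in\bar J^{2,-}_OW(y')$, and $X\zeta\cdot\zeta-Y\zeta'\cdot\zeta'\le3n|\zeta-\zeta'|^2$ for all $\zeta,\zeta'$.

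Here $(p,X)\in\bar J^{2,+}_OU(y)$ means that $(p,X)$ is a limit of gradients and Hessians of $C^2$ functions touching $U$ from above at points $y_j\to y$ with $U(y_j)\to U(y)$. The set $\bar J^{2,-}_O$ is defined by touching from below. We need the following routine consequence.

**Lemma 3.11.** *Let $U$ and $-W$ be upper semicontinuous on a sheet, and let $U-W$ have a local maximum at $z$. There are points $z_n,z_n'\to z$ with $U(z_n)\to U(z)$ and $W(z_n')\to W(z)$, functions $\alpha_n$ touching $U$ from above at $z_n$ and $\alpha_n'$ touching $W$ from below at $z_n'$, and numbers $\varepsilon_n\to0$, such that*

$$\mathcal L^a\alpha_n(z_n)-\mathcal L^a\alpha_n'(z_n')\le\varepsilon_n(1+|a|)\qquad\text{for all }a .$$

*Proof.* We may assume that the maximum is strict. Indeed, we can subtract $|\cdot-z|^4$ from $U$, and adding it back to $\alpha_n$ costs $o(1)(1+|a|)$.

Let $(y_n,y_n')$ maximize $U(y)-W(y')-\frac n2|y-y'|^2$ for $y,y'$ in a small compact neighbourhood of $z$. Time is doubled along with space. Then

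$$\tfrac n2|y_n-y_n'|^2\le[U(y_n)-U(z)]+[W(z)-W(y_n')].$$

The right side is bounded above, so $y_n-y_n'\to0$. Semicontinuity and strictness force $y_n\to z$. Each bracket then has nonpositive upper limit, so all three terms tend to $0$.

For large $n$, apply the Crandall–Ishii lemma. Take for $\zeta,\zeta'$ corresponding columns of $\boldsymbol\sigma$ at $y_n$ and $y_n'$, with zero time component. By H1, the value of $\mathcal L^a$ on $(p,X)$ at $y_n$ exceeds its value on $(p,Y)$ at $y_n'$ by at most $Cn|y_n-y_n'|^2$, for all $a$.

Finally, approximate these two pairs by the derivatives of touching functions at nearby points $z_n,z_n'$. By H1, the additional error can be made at most $(1+|a|)/n$, for all $a$ at once. ∎

**Proposition 3.12 (Extrapolation).** *Let $\kappa=c/C_0$. If $u$ is a subsolution and $w$ a supersolution, then $\hat w=(1+\kappa)w-\kappa u$ is a supersolution.*

*Proof.* The function $\hat w$ is lower semicontinuous, belongs to $\mathcal Q$, and satisfies $\hat w(T,\cdot)\ge\Psi$. Let $\varphi$ touch it from below at $z$, with $t<T$. Apply Lemma 3.11 near $z$ to $U=\kappa u+\varphi$ and $W=(1+\kappa)w$. In particular, $u(z_n)\to u(z)$ and $w(z_n')\to w(z)$.

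The function $\alpha_n'/(1+\kappa)$ touches $w$ from below at $z_n'$, so there is an action $a_n$ with

$$\mathcal L^{a_n}\alpha_n'(z_n')+(1+\kappa)(\mathcal B^{a_n}w+f^{a_n})(z_n')\le\tfrac1n .$$

The function $(\alpha_n-\varphi)/\kappa$ touches $u$ from above at $z_n$, so for the same action,

$$\mathcal L^{a_n}(\alpha_n-\varphi)(z_n)+\kappa(\mathcal B^{a_n}u+f^{a_n})(z_n)\ge0 .$$

Subtracting, we get

$$\mathcal L^{a_n}\varphi(z_n)+(1+\kappa)(\mathcal B^{a_n}w+f^{a_n})(z_n')-\kappa(\mathcal B^{a_n}u+f^{a_n})(z_n)\le\tfrac1n+\varepsilon_n(1+|a_n|). \tag{10}$$

The branching terms are bounded because $u,w\in\mathcal Q$. By (5), the left side of (10) is therefore at least

$$\big((1+\kappa)c-\kappa C_0\big)|a_n|^2-C(1+|a_n|)=\kappa c|a_n|^2-C(1+|a_n|).$$

Hence $(a_n)$ is bounded. Since $w$ and $-u$ are lower semicontinuous, Lemma 3.4 applies to both branching terms. It shows that the left side of (10) is at least $H^{a_n}[\varphi,\hat w](z)-o(1)$. Thus $\inf_aH^a[\varphi,\hat w](z)\le0$. ∎

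**A common lower bound.** We need a penalty that is as large as $\Gamma$ at infinity but tends to zero pointwise.

**Lemma 3.13.** *There is a constant $C_2$ with the following property. For every $\varepsilon\in(0,1]$ there is $R\ge1/\varepsilon$ such that*

$$\Phi=\varepsilon\Gamma+\frac{\Gamma^2}{R+\Gamma}\qquad\text{satisfies}\qquad(\mathcal L^a+\mathcal B^a)\Phi\le C_2\big(\Phi+|a|\sqrt\Phi\big)\quad\text{for all }a .$$

*Moreover, $\Gamma-R\le\Phi\le\varepsilon(\Gamma+\Gamma^2)$.*

*Proof.* The last assertion is immediate. In this proof, $C$ does not depend on $\varepsilon$ or $R$. The function $G(s)=\varepsilon s+s^2/(R+s)$ satisfies

$$0\le G'\le2,\qquad sG'\le2G,\qquad0\le s^2G''\le2G,\qquad G(\mu s)\le\mu^2G(s)\quad(\mu\ge1).$$

In particular, $\sqrt s\,G'\le2\sqrt G$. The chain rule, (2) and (3) give $\mathcal L^a\Phi\le C(\Phi+|a|\sqrt\Phi)$. By (1) and $m_i\le2\Gamma$,

$$\Phi(\lambda^{ik})-\Phi(\lambda)\le\Big(\big(1+\tfrac{km_i}\Gamma\big)^2-1\Big)\Phi+4k^2\le4k^2\Big(\frac{m_i}\Gamma\Phi+1\Big).$$

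Summing against the rates gives $\mathcal B^a\Phi\le C(\Phi+N)$.

Recall that $N\le\sqrt\Gamma$ and $\Phi\ge\varepsilon\Gamma$. Thus $N\le\Phi$ if $\Gamma\ge\varepsilon^{-2}$, and $N\le|a|\sqrt\Phi$ if $|a|\ge\varepsilon^{-1/2}$. The remaining pairs $(\lambda,a)$ lie in a compact set that does not depend on $R$. There we use (3) to write

$$\mathcal B^a\Phi\le C\varepsilon\Gamma+\sum_{i,k}q_{ik}\min\Big\{\Gamma(\lambda^{ik}),\frac{\Gamma(\lambda^{ik})^2}R\Big\}.$$

By HC(ii), the sum tends to $0$ uniformly on that set as $R\to\infty$. Choose $R\ge1/\varepsilon$ so that it is at most $\varepsilon$, and hence at most $\Phi$. ∎

**Proposition 3.14.** *Every supersolution $w\in\mathcal Q$ satisfies $w\ge\underline v$.*

*Proof.* Choose $L\ge1$ with $\underline v-w\le(L-1)\Gamma$. Put

$$\Lambda=1+C_2+\frac{3LC_2^2}{2c},\qquad h=\frac1\Lambda .$$

The inequality $w\ge\underline v$ holds at time $T$. It suffices to show that if it holds at a time $s\in(0,T]$, then it holds at all times in $I=(s-h,s]\cap[0,T]$. Finitely many steps of length $h/2$ then cover $[0,T]$.

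Take $\varepsilon$, $R$ and $\Phi$ as in Lemma 3.13. On $I\times E$, let

$$\varphi=\underline v-m(t)\Phi-\frac\varepsilon{t-s+h},\qquad m(t)=Le^{\Lambda(s-t)}\in[L,3L].$$

By Lemmas 3.5 and 3.13, for every $a$,

$$H^a[\varphi]\ge\tfrac c2|a|^2-mC_2|a|\sqrt\Phi+m(\Lambda-C_2)\Phi\ge m\Phi\Big(\Lambda-C_2-\frac{mC_2^2}{2c}\Big)\ge\varepsilon .$$

Also, $\varphi-w$ is upper semicontinuous, is negative at time $s$, and satisfies

$$\varphi-w\le LR-\Gamma-\frac\varepsilon{t-s+h}.$$

If $\delta=\sup_{I\times E}(\varphi-w)$ were positive, it would therefore be attained at some $z$ with $t<s$. Then $\varphi-\delta$ would lie below $w$ on $I\times E$ and touch it at $z$. By monotonicity,

$$\inf_aH^a[\varphi-\delta,w](z)\ge\inf_aH^a[\varphi](z)\ge\varepsilon,$$

contradicting the supersolution property. So $\varphi\le w$ on $I\times E$, and we let $\varepsilon\to0$. ∎

*Proof of Theorem 3.3.* (i) By Proposition 3.12 and induction, $u+(1+\kappa)^n(w-u)$ is a supersolution in $\mathcal Q$ for every $n$. Proposition 3.14 gives

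$$w-u\ge(1+\kappa)^{-n}(\underline v-u).$$

The right side tends to $0$ pointwise, so $w\ge u$.

(ii) By Proposition 3.10 and (i), $v^+\le v^-$. With (9), this gives $v^-=v=v^+$. Hence $v$ is continuous and solves (6). Uniqueness follows from (i), and (8) was proved in Proposition 3.7. ∎

## 4 Examples

We show that H1 and H2 do not suffice for Theorem 3.3, even together with one half of HC.

Take $d=1$, $A=\{0\}$ and $b=\sigma=\psi=0$. Let $\gamma=1$ for the label $\varnothing$ and $\gamma=0$ for all other labels. Let $\Psi=|x|$ when $V=\{\varnothing\}$, and $\Psi=N^2$ otherwise. Consider either of the following offspring laws, with $p_0=1-\sum_{k\ge1}p_k$.

**A discontinuous law.** Let $p_1(x)=\mathbf 1_{x\ne0}$ and $p_k=0$ for $k\ge2$. Then HC(ii) holds.

**A continuous law with discontinuous second moment.** Let $p_k=\chi_k/k^2$ for $k\ge1$, where $(\chi_k)$ is a partition of unity of $\mathbb R\setminus\{0\}$ by continuous functions with compact support in that set. Every $p_k$, including $p_0$, is continuous on $\mathbb R$. So HC(i) holds.

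In both cases $\sum_kk^2p_k(x)=\mathbf 1_{x\ne0}$, and Assumptions H1 and H2 of Ocello (2026) hold. On the sheet $V=\{\varnothing\}$,

$$v(t,x)=e^{t-T}|x|+(1-e^{t-T})\mathbf 1_{x\ne0},$$

while $v=\Psi$ on the other sheets. Thus $v$ is not continuous.

Comparison fails too. On this sheet, (6) reads $\partial_tv+\mathbf 1_{x\ne0}-v=0$. The function $v$ is lower semicontinuous and solves this equation classically in $t$ for each $x$, so it is a supersolution. Its upper semicontinuous envelope is

$$v^*(t,x)=e^{t-T}|x|+1-e^{t-T}.$$

This function has the same terminal value and solves the equation for $x\ne0$. No test function touches it from above at $x=0$, so it is a subsolution. Both functions satisfy the bounds (8), yet $v^*(t,0)>v(t,0)$ for $t<T$.

## 5 Conclusion

Under H1, H2 and HC, comparison reduces to one local extrapolation step and one lower bound shared by all supersolutions of quadratic growth. The doubling of variables takes place on a single sheet. The behaviour at infinity is handled by smooth functions, using only second moments of the offspring law. Continuity and the viscosity property of the value function then follow from comparison and Dynkin's formula. We have not revisited the mean-field reduction in Section 4 of Ocello (2026).

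## Appendix A. Well-posedness of the controlled process

*Proof of Proposition 2.2. Step 1: Construction.* We use the usual interlacing construction, as in Claisse (2018, Section 3.1). On a fixed sheet, the equation for $X$ has Lipschitz coefficients and hence a unique strong solution. The measures $Q^i$, $i\in V$, have finitely many atoms in $[0,T]\times[0,C_\gamma]$. Follow the solution until the first atom that triggers a jump, and restart on the new sheet.

This defines $\xi$ uniquely up to each jump time $T_n$, where $T_n=\infty$ if there are fewer than $n$ jumps. Up to $T\wedge T_n$, Itô's formula gives, for $\varphi$ of class $C^{1,2}$,

$$\varphi(Z_s)=\varphi(Z_t)+\int_t^s\mathcal L^{\beta_r}\varphi(Z_r)\,dr+M_s+\sum_{t<r\le s}\big(\varphi(Z_r)-\varphi(Z_{r-})\big). \tag{11}$$

Here $M$ is a continuous local martingale with $d\langle M\rangle_r=|\boldsymbol\sigma^\top D\varphi|^2dr$, and jumps of type $(i,k)$ have intensity $q_{ik}(\xi_{r-},\beta_r)$.

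*Step 2: Moments.* Let $\theta_n=T\wedge T_n\wedge\inf\{s\ge t:\Gamma(\xi_s)\ge n\}$. Let $(h,g(a))$ be one of the pairs $(N^2,0)$, $(\ell,|a|_1)$ and $(\rho,|a|^2)$. By (2), $\mathcal L^ah\le C(h+g(a))$.

Apply (11) to $h$, keep only the positive jumps, and use (3) together with $\mathbb E\sup|M|\le1+\mathbb E\langle M\rangle$. We obtain

$$\mathbb E\sup_{t\le r\le s\wedge\theta_n}h(\xi_r)\le h(\lambda)+1+C\,\mathbb E\int_t^{s\wedge\theta_n}\big(h(\xi_r)+g(\beta_r)\big)dr .$$

The right side is finite, since $\Gamma<n$ before $\theta_n$. Grönwall's lemma then bounds the left side uniformly in $n$, provided that $\mathbb E\int_t^Tg(\beta_r)\,dr<\infty$.

For the first pair this condition is automatic. The total jump rate is at most $C_\gamma N$, so the expected number of jumps up to $\theta_n$ is bounded in $n$. Paths are bounded up to each jump, so every jump occurs by time $\theta_n$ for large $n$. Hence there are finitely many jumps, $\theta_n=T$ eventually, and $\mathbb E\sup_sN(\xi_s)^2<\infty$.

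For the second pair, the condition follows from $|\beta_r|_1\le N(\xi_r)\sup_i|\beta^i_r|$ and the Cauchy–Schwarz inequality. For the third pair, it is the stated hypothesis. This proves (i).

*Step 3: Dynkin's formula.* On $B$, the quantities $|\boldsymbol\sigma^\top D\varphi|$ and $\sum_{i,k}q_{ik}|\varphi(z^{ik})-\varphi(z)|$ are bounded uniformly in $a$, by H1 and (1). Also $|\mathcal L^a\varphi|\le C(1+|a|)$ there. Formula (11) applies between $\tau$ and $\theta$, since the continuous motion stays in $\bar B$ during that time. Both $M$ and the compensated sum of jumps are true martingales on this interval, and taking conditional expectations gives (4). ∎
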